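# A short convergence proof for the Lei–He extragradient method without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei and He introduced an extragradient method for variational inequalities with a continuous mapping on a closed convex subset of $\mathbb{R}^n$. Their main theorem states that the method converges to a solution whenever the dual variational inequality is solvable. We give a short proof of this theorem from two elementary properties of the projection. The proof covers every stepsize that the method allows, and it needs no conjugate duality, auxiliary stepsize function or case distinction.

**Key words.** Variational inequality, dual variational inequality, extragradient method, Fejér monotonicity, global convergence.

## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:C\to\mathbb{R}^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for a point $x\in C$ with

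$$\langle F(x),y-x\rangle\ge 0,\quad \forall\,y\in C. \tag{1.1}$$

These assumptions on $C$ and $F$ are in force in all that follows.

The extragradient method goes back to Korpelevich [5], who treated monotone Lipschitz mappings. Iusem and Svaiter [4] and Solodov and Svaiter [8] used a linesearch to find a halfspace that contains the solutions but not the current iterate. Wang, Xiu and Wang [10] studied a range of stepsizes for such methods in the pseudomonotone case. Ye and He [12] obtained convergence of the whole sequence assuming only that the dual variational inequality is solvable, by projecting onto the intersection of $C$ with all the halfspaces found so far. Other methods for nonmonotone problems can be found in [1, 2, 9, 11].

Lei and He [6] avoid this growing intersection by using only the halfspace farthest from the current iterate. Their convergence proof rests on an auxiliary function $\Phi_k$ of the stepsize. They compute its derivative, show that the derivative is monotone, and produce a stationary point by means of conjugate functions and infimal convolution. Descent is then estimated for stepsizes up to the first stationary point, and the limit is identified by a case distinction on the linesearch.

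Here we prove their theorem without $\Phi_k$. The smallest stepsize allowed by the method is always admissible, by the Cauchy–Schwarz inequality. Moreover, the two conditions imposed on the stepsize give exactly the signs of the two factors in one product; see (3.8). This reduces every admissible step to a projection onto a halfspace. The argument also applies when $\Phi_k$ has no stationary point, which can happen (Section 4).

The remaining ingredients are known. For the smallest stepsize, our descent estimate is the classical one of [4]. The use of all earlier halfspaces to pass from a subsequence to the whole sequence is taken from [6, 12]. Bounding an Armijo stepsize from below near a nonsolution is a standard device; see [7]. None of the results of these works is assumed below.

## 2. Preliminaries

**Definition 2.1.** A point $u\in C$ solves the *dual variational inequality* if $\langle F(y),y-u\rangle\ge0$ for every $y\in C$.

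We write $\Pi_C$ for the metric projection onto $C$. The following textbook facts (see [3, Theorem 1.5.5]) are the only results that we quote.

**Lemma 2.1.** Let $v,w\in\mathbb{R}^n$ and $u\in C$. Then

(i) $\langle w-\Pi_C(w),\,u-\Pi_C(w)\rangle\le0$;

(ii) $\|\Pi_C(v)-\Pi_C(w)\|\le\|v-w\|$.

For $x\in C$, put $r(x):=x-\Pi_C(x-F(x))$. The mapping $r$ is continuous, and $x-t\,r(x)\in C$ for $t\in[0,1]$ by convexity.

**Lemma 2.2.** Let $x\in C$. Then $\langle F(x),r(x)\rangle\ge\|r(x)\|^2$. If $r(x)=0$, then $x$ solves $\mathrm{VI}(F,C)$.

*Proof.* Lemma 2.1(i) with $w=x-F(x)$ reads $\langle r(x)-F(x),\,u-x+r(x)\rangle\le0$ for all $u\in C$. Taking $u=x$ gives the first assertion. When $r(x)=0$, the inequality is (1.1). □

## 3. Main Results

We first recall the method of [6]. Given $\sigma,\gamma\in(0,1)$, we express its linesearch through the functions

$$T_m(x):=\sigma\|r(x)\|^2-\langle F(x)-F(x-\gamma^m r(x)),\,r(x)\rangle,\qquad x\in C,\quad m=0,1,\dots$$

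Each $T_m$ is continuous on $C$, and by the continuity of $F$,

$$\lim_{m\to\infty}T_m(x)=\sigma\|r(x)\|^2,\quad\forall\,x\in C. \tag{3.1}$$

**Algorithm 1.** (Lei and He [6])

**Step 0.** Fix $\sigma,\gamma\in(0,1)$ and $x^0\in C$, and put $k=0$.

**Step 1.** Stop if $r(x^k)=0$. Otherwise let $m_k\ge0$ be the least integer $m$ with $T_m(x^k)\ge0$, and put

$$\eta_k:=\gamma^{m_k},\qquad y^k:=x^k-\eta_k r(x^k),$$

$$d_k:=\max_{0\le j\le k}\frac{\langle F(y^j),x^k-y^j\rangle}{\|F(y^j)\|}. \tag{3.2}$$

Let $z^k$ be any of the points $y^j$ at which this maximum is attained.

**Step 2.** Put $x^{k+1}:=\Pi_C(x^k-\alpha_kF(z^k))$, where $\alpha_k$ is any real number such that

$$\alpha_k\ge\alpha_k^1:=\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|^2}, \tag{3.3}$$

$$\langle F(z^k),\,\Pi_C(x^k-\alpha_kF(z^k))-z^k\rangle\ge0. \tag{3.4}$$

Increase $k$ by one and go to Step 1.

**Remark 3.1.** If $r(x^k)\ne0$, then $m_k$ exists by (3.1), and $y^k\in C$. From $T_{m_k}(x^k)\ge0$ and Lemma 2.2 we get

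$$\langle F(y^k),x^k-y^k\rangle=\eta_k\langle F(y^k),r(x^k)\rangle\ge(1-\sigma)\eta_k\|r(x^k)\|^2>0. \tag{3.5}$$

In particular $F(y^k)\neq0$. Hence Step 1 can always be carried out, and $\alpha_k^1\|F(z^k)\|=d_k>0$.

The next lemma contains everything we need about Step 2.

**Lemma 3.1.** Let $x,z\in C$ and $g\ne0$, and suppose that $a:=\langle g,x-z\rangle/\|g\|^2\ge0$. Write $x(\alpha):=\Pi_C(x-\alpha g)$.

(i) $\langle g,x(a)-z\rangle\ge0$.

(ii) If $\alpha\ge a$ and $\langle g,x(\alpha)-z\rangle\ge0$, then every $u\in C$ with $\langle g,u-z\rangle\le0$ satisfies

$$\|x(\alpha)-u\|^2\le\|x-u\|^2-a^2\|g\|^2. \tag{3.6}$$

*Proof.* (i) Since $x=\Pi_C(x)$, Lemma 2.1(ii) gives $\|x-x(a)\|\le a\|g\|$. By the Cauchy–Schwarz inequality,

$$\langle g,x(a)-z\rangle=a\|g\|^2-\langle g,x-x(a)\rangle\ge0.$$

(ii) Put $p:=x-ag$ and $q:=x(\alpha)$. Then $\langle g,p-z\rangle=0$, so

$$\langle x-p,u-p\rangle=a\langle g,u-z\rangle\le0. \tag{3.7}$$

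Furthermore,

$$\langle p-q,u-q\rangle=\langle x-\alpha g-q,\,u-q\rangle+(\alpha-a)\langle g,u-q\rangle\le0. \tag{3.8}$$

Indeed, the first term is nonpositive by Lemma 2.1(i), while $\alpha-a\ge0$ and $\langle g,u-q\rangle=\langle g,u-z\rangle-\langle g,q-z\rangle\le0$. Expanding squares and using (3.7) and then (3.8), we obtain

$$\|x-u\|^2\ge\|x-p\|^2+\|p-u\|^2\ge a^2\|g\|^2+\|q-u\|^2.\qquad\square$$

Part (i), with $x=x^k$, $z=z^k$ and $g=F(z^k)$, shows that $\alpha_k=\alpha_k^1$ satisfies (3.3) and (3.4). Thus Step 2 can always be carried out as well. We can now prove Theorem 3.1 of [6].

**Theorem 3.1.** Suppose that the dual variational inequality has a solution. Then, for any choice of stepsizes satisfying (3.3) and (3.4), Algorithm 1 either stops at a solution of $\mathrm{VI}(F,C)$ after finitely many iterations, or produces a sequence $\{x^k\}$ that converges to a solution of $\mathrm{VI}(F,C)$.

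*Proof.* If the algorithm stops, Lemma 2.2 applies. Assume that it does not stop, and let

$$S:=\{u\in C:\ \langle F(y^j),u-y^j\rangle\le0\ \text{ for all } j\ge0\}.$$

This set is nonempty, because it contains every solution of the dual variational inequality. Each $z^k$ is one of the points $y^j$, so Lemma 3.1(ii) yields

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-d_k^2,\quad\forall\,u\in S,\ k\ge0. \tag{3.9}$$

Hence $\{x^k\}$ is bounded and $d_k\to0$. Let $\bar x\in C$ be a cluster point of $\{x^k\}$. By (3.2),

$$\langle F(y^j),x^k-y^j\rangle\le d_k\|F(y^j)\|,\quad 0\le j\le k. \tag{3.10}$$

Fixing $j$ and passing to the limit along a subsequence that converges to $\bar x$, we find that $\bar x\in S$. By (3.9), $\|x^k-\bar x\|$ is then nonincreasing, and so $x^k\to\bar x$.

Suppose that $r(\bar x)\ne0$. By (3.1), we may fix $m$ with $T_m(\bar x)>0$. For all large $k$ we have $T_m(x^k)>0$ by continuity, and therefore $\eta_k\ge\gamma^m$. For these $k$, (3.5) and (3.10) with $j=k$ give

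$$(1-\sigma)\gamma^m\|r(x^k)\|^2\le d_k\|F(y^k)\|.$$

The points $y^k=x^k-\eta_kr(x^k)$ form a bounded sequence in the closed set $C$, so $\{F(y^k)\}$ is bounded. The right side thus tends to $0$, whereas the left side has a positive limit. This contradiction shows that $r(\bar x)=0$, and $\bar x$ solves $\mathrm{VI}(F,C)$ by Lemma 2.2. □

## 4. An example

This section is not needed for the proof. The descent estimate in [6] is derived for $\alpha_k\in[\alpha_k^1,\alpha_k^2]$, where $\alpha_k^2$ is the least nonnegative zero of

$$\Phi_k'(\alpha)=2\langle F(z^k),\,\Pi_C(x^k-\alpha F(z^k))-z^k\rangle .$$

The existence of this zero is deduced from the strict inequality (3.13) of that paper, which requires a linesearch stepsize smaller than $1$. When the linesearch accepts the stepsize $1$, there may be no zero.

**Example 4.1.** Let $C$ be the closed unit disc in $\mathbb{R}^2$ and let $F(x_1,x_2)=(2-x_2,\,1+x_1)$. The point $u=(-1,0)$ solves the dual variational inequality, since $\langle F(y),y-u\rangle=2(y_1+1)\ge0$ for $y\in C$.

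Start from $x^0=(0,1)$. Then $F(x^0)=r(x^0)=(1,1)$ and $T_0(x^0)=2\sigma>0$. Hence $\eta_0=1$, $z^0=u$, $F(z^0)=(2,0)$ and $\alpha_0^1=\tfrac12$. For every $\alpha\ge0$,

$$\Phi_0'(\alpha)=4\left(1-\frac{2\alpha}{\sqrt{1+4\alpha^2}}\right)>0 .$$

So $\alpha_0^2$ does not exist, and every $\alpha_0\ge\frac12$ satisfies (3.3) and (3.4). The proof in Section 3 covers all of these choices.
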